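\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{crl}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\title{A Fast Primal-Dual Constant-Factor Approximation\\ for Survivable Network Design with Edge Duplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{generalized survivable network design} problem, we buy copies of the edges of an undirected graph at minimum cost so that each pair $u,v$ of vertices is joined by $r(u,v)$ edge-disjoint paths. An edge may be bought several times. For arbitrary requirements, constant approximation ratios have been known only through iterative rounding of linear programs. The ratio of primal-dual algorithms has stood at $O(\log r_{\max})$ since the early 1990s.

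We give a primal-dual algorithm with a constant ratio. It is deterministic and solves no linear program. For every fixed $\varepsilon>0$ it finds an $O(1/\varepsilon)$-approximation in time $\tilde O(m^{1+\varepsilon})$ on a graph with $m$ edges. For a general \emph{proper} cut-requirement function we obtain a constant ratio after solving a single linear program approximately. This answers a question of Feldmann, K\"onemann, Pashkovich and Sanit\`a.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, $m$ edges and non-negative integer costs $c(e)$. Given a cut-requirement function $f:2^V\to\Z_+$, the \emph{$f$-connectivity} problem is the integer program
\begin{equation}\label{eq:ip}\tag{IP}
\min\Big\{\,c(x):=\sum_{e\in E}c(e)x(e)\ :\ x(\delta(S))\ge f(S)\ \ \forall S\subseteq V,\quad x\in\Z_+^E\Big\},
\end{equation}
where $\delta(S)$ is the set of edges with exactly one end in $S$. The variables have no upper bounds. We write $\opt$ for the value of the linear relaxation.

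The function $f$ is \emph{proper} if it is symmetric, $f(V)=0$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. The main example is the \emph{generalized survivable network design} problem. Here we are given \emph{demand pairs} $u,v$ with positive integer requirements $r(u,v)\le r_{\max}$, and $f(S)$ is the largest requirement of a pair separated by $S$. We assume that there are fewer than $n$ demand pairs, since those in a maximum-weight spanning forest imply the rest.

Agrawal, Klein and Ravi~\cite{AKR} gave a primal-dual $2\lceil\log_2(r_{\max}+1)\rceil$-approximation for this problem, and Goemans and Bertsimas~\cite{GB} gave a logarithmic ratio for requirements of the form $\min\{r_u,r_v\}$. Logarithmic ratios for all proper functions followed~\cite{GW,GGPSTW}. Jain~\cite{Jain} then obtained the ratio $2$ by iterative rounding, which passes through a linear number of extreme points of residual linear programs. As far as we know, every constant-factor algorithm for arbitrary requirements has relied on this technique.

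Williamson and Shmoys~\cite{WS} ask for a primal-dual $2$-approximation. Motivated by their question, Feldmann, K\"onemann, Pashkovich and Sanit\`a~\cite{FKPS} gave a strongly polynomial approximation scheme for the residual linear programs of \eqref{eq:ip}, and a $(2+\varepsilon)$-approximation that calls it $O(m^2)$ times. As a step towards an algorithm without linear programs, they ask whether a constant number of linear programs suffices for a constant ratio. One can always trade calls to an LP solver for linear algebra, by walking from a feasible point to an extreme point. We therefore take the substance of the question to be whether a constant ratio can be reached quickly, without the sequence of extreme points. We show that it can.

\begin{theorem}\label{thm:main}
For every integer $b\ge1$ there is a deterministic primal-dual algorithm for the generalized survivable network design problem that returns a solution of cost
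\[
O\Big(1+\frac{\log\min\{r_{\max},n\}}{b}\Big)\cdot\opt .
\]
It has $O(1+\log(r_{\max})/b)$ phases. Each phase takes time\footnote{The notation $\tilde O$ hides factors polylogarithmic in $m$, $r_{\max}$ and the largest cost.} $\tilde O(2^b m)$ and computes one Gomory-Hu tree, for integer capacities of at most $2^b$. In particular, for every fixed $\varepsilon\in(0,1]$ there is a deterministic $O(1/\varepsilon)$-approximation that runs in time $\tilde O(m^{1+\varepsilon})$.
\end{theorem}

With randomization and polylogarithmic requirements, a constant ratio takes time $\tilde O(m)$ (Remark~\ref{rem:random}). For general proper functions, we use one fractional solution to choose the demand pairs.

\begin{crl}\label{crl:main}
For proper functions given by an evaluation oracle, \eqref{eq:ip} has a polynomial-time constant-factor approximation algorithm that solves one linear program within a factor of~$2$, and afterwards only grows moats and computes Gomory-Hu trees.
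\end{crl}

Our constants are in the thousands, and we have not tried to reduce them. The results do not cover the variant in which each edge can be bought at most once.

The classical algorithms lose a logarithmic factor because they treat each scale of requirements separately, and each scale alone may cost a constant fraction of $\opt$. An optimal solution avoids paying repeatedly: it spreads the many paths of a large demand so that they pass through the terminals of small demands. Our algorithm finds such paths by \emph{compound interest}. A terminal with requirement $k$ holds an account that earns interest at rate $k$. In each round, a prize-collecting primal-dual step uses the balances as prizes and buys a forest. The terminals that it serves pay half of their balances. Since balances stay bounded, each terminal must pay $k$ times. The dual solution of each round shows that the total interest accrues at rate $O(\opt)$, so the total payment is $O(\opt)$.

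This outline suffices when all demands share a root. For arbitrary pairs, a terminal may be served by trees that do not lead to its partner. We therefore add a final repair step. Two arguments on Gomory-Hu trees show that the repair and the dual bound each lose only $O(\opt)$ over all scales together.

\paragraph*{Further related work}

Fast algorithms are known for uniform requirements. For the $k$-edge-connected spanning subgraph problem, Chalermsook et al.~\cite{CHNSSY} approximate the linear program in near-linear time and obtain the ratio $2+\varepsilon$ in time $\tilde O((m+k^2n^{1.5})/\varepsilon^2)$; see also Zhou~\cite{Zhou}. They identify iterative rounding as an obstacle to fast algorithms for general requirements. For $k=2$, Danciu and Ibrahimpur~\cite{DI} recently improved the primal-dual ratio from $3$ to $1+\sqrt3$.

We build on several known ideas. Moat growing is due to~\cite{AKR,GW}, and Lemma~\ref{lem:ranked} is a variant of the prize-collecting algorithm in~\cite{GW}. Timed moat growing comes from~\cite{GKPR,KLS}, and active connectivity from~\cite{AGHJM}. Gupta and Traub~\cite{GT} use timed runs on contracted graphs, as we do. Charging to the widths of components appears for Steiner forests in~\cite{GuK}. The interest rule is a form of multiplicative weights~\cite{Young,GaK}. Covering each terminal by as many trees as it needs paths is suggested by the arborescence packing theorem of Bang-Jensen, Frank and Jackson~\cite{BFJ}, although our proofs do not use that theorem.

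\paragraph*{Organization}

Section~\ref{sec:moats} describes two moat-growing routines. Section~\ref{sec:life} sets the initial balances. Section~\ref{sec:interest} gives the algorithm and its analysis, apart from the bound on the interest, which is proved in Section~\ref{sec:width}. Section~\ref{sec:end} handles large requirements and proves the results stated above.

\section{Moat growing}\label{sec:moats}

Let $d$ be the shortest-path distance under $c$, and let $\chi^F$ be the incidence vector of $F\subseteq E$. A vector $y\ge0$ indexed by subsets of $V$ is a \emph{packing} if $\sum_{S:e\in\delta(S)}y_S\le c(e)$ for every edge $e$. The edge is \emph{tight} if equality holds. For every packing $y$ and every $x\in\R_+^E$,
\begin{equation}\label{eq:weak}
\sum_S y_S\,x(\delta(S))\le c(x).
\end{equation}

Let $\lambda_x(u,v)$ be the least $x$-value of a cut separating $u$ and $v$, with $\lambda_x(v,v)=\infty$. For $\mu>0$, the relation $\lambda_x(u,v)\ge\mu$ is an equivalence. We call its classes the \emph{$\mu$-classes} of $x$. Every nonempty $A\subseteq V$ has a \emph{Gomory-Hu tree}~\cite{GH,Schrijver}. This is a tree on $A$ together with a set $S_{uv}\subseteq V$ for each tree edge $uv$, such that $x(\delta(S_{uv}))=\lambda_x(u,v)$ and $S_{uv}\cap A$ is one of the two components left by deleting $uv$. For $A=V$, deleting the tree edges of value below $\mu$ leaves the $\mu$-classes.

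Both routines maintain a partition of $V$ into \emph{moats} and a packing $y$, which is initially zero. As the time $t$ increases from $0$, the variable $y_S$ of each \emph{active} moat $S$ grows at unit rate. When two moats are joined by a tight edge, they are merged and the edge is \emph{recorded}. Simultaneous merges are performed one at a time. A run ends when no moat is active. We let $\rho_t(v)$ be the amount of time before $t$ that $v$ has spent in active moats. An edge $uv$ between distinct moats is tight exactly when $\rho_t(u)+\rho_t(v)=c(uv)$. Since $y$ is a packing,
\begin{equation}\label{eq:far}
d(u,v)\ge\rho_t(u)+\rho_t(v)\quad\text{if $u$ and $v$ are in distinct moats at time $t$.}
\end{equation}

\paragraph*{Timed runs}

Let $\tau:V\to\R_+$ assign \emph{lifetimes}, and put $\tau(S):=\max_{v\in S}\tau(v)$. For a partition $\cQ$ of $V$, the \emph{timed run} $(\tau,\cQ)$ starts with the parts of $\cQ$ as moats. A moat $S$ is active at time $t$ if $\tau(S)>t$. Let $Y(\tau,\cQ)$ be the final value of $\sum_Sy_S$. Vertices $u,v$ are \emph{actively connected} if they share a moat at some time $t$ with $\rho_t(u)=\rho_t(v)=t$. The following facts are standard.

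\begin{lemma}[cf.~\cite{GW,KLS,GT}]\label{lem:timed}
\begin{enumerate}
\item[(a)] Suppose $\tau'\ge\tau$ and $\cQ'$ is coarser than or equal to $\cQ$. At every time, each moat of $(\tau,\cQ)$ lies in a moat of $(\tau',\cQ')$. Pairs that are actively connected in the first run are so in the second.
\item[(b)] Any set of actively connected pairs of $(\tau,\cQ)$ is connected in $G/\cQ$ by a set $H$ of recorded edges with $c(H)\le 2Y(\tau,\cQ)\le2\sum_{Q\in\cQ}\tau(Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The moats at time $t$ are the components formed by the initial parts and the edges $uv$ with $\rho_t(u)+\rho_t(v)\ge c(uv)$. Hence $\rho'_t\ge\rho_t$ implies the containment at time $t$. The containment implies that a vertex in an active moat of the first run is in an active moat of the second. Induction over the events of the two runs gives (a).

For (b), the recorded edges form a forest in $G/\cQ$. Let $H$ be the union of its paths between the given pairs. At any time, the edges of $H$ between distinct moats form a forest on the moats. A leaf of this forest separates an actively connected pair, so it is active. The active moats therefore have average degree at most $2$. All edges of $H$ are tight, so integrating over time gives $c(H)\le2Y(\tau,\cQ)$. Finally, every moat that is active at time $t$ contains a part $Q$ with $\tau(Q)>t$.
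\end{proof}

\paragraph*{Ranked runs}

Let $\succ$ be a total order on $V$, and let $\tp(S)$ be the highest vertex of $S$. Given \emph{prizes} $\pi:V\to\R_+$, the \emph{ranked run} starts from singletons. A moat $S$ is active at time $t$ if $\pi(\tp(S))>t$. Thus only the top vertex pays for a moat, and prizes are never pooled. In this run we merge along a tight edge only when at least one of its two moats is active.

At a merge, the moat with the lower top vertex $v$ \emph{loses}. We denote this moat by $A_v$ and the recorded edge by $e_v$. After the run we scan the recorded edges in reverse order. We put $e_v$ into a forest $F$ if $A_v$ was active when it lost, or if an edge already in $F$ belongs to $\delta(A_v)$. Let $U:=\{v:e_v\in F\}$.

\begin{lemma}\label{lem:ranked}
\begin{enumerate}
\item[(a)] Every $v\in U$ is connected in $F$ to some $u\succ v$.
\item[(b)] Every $v\notin U$ satisfies $\pi(v)=\sum_{S:\tp(S)=v}y_S$.
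\item[(c)] $c(F)\le3\sum_{v\in U}\pi(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that if an edge of $F$ leaves a moat $S$ at $p\in S$, then $F$ connects $p$ to $\tp(S)$. This is clear for singletons. Let $S=A_v\cup B$ be formed by $e_v$. If $p\in B$, apply induction to $B$. If $p\in A_v$, then the given edge leaves $A_v$ and was recorded after $e_v$, so $e_v\in F$. By induction, $p$ and one end of $e_v$ are connected to $v$, and the other end is connected to $\tp(B)=\tp(S)$.

Applying this to the two ends of $e_v\in F$ proves (a). It also shows that $v$ and $e_v$ lie in the same tree of $F$. Counting edges, each tree of $F$ has exactly one vertex outside $U$.

A vertex $v$ is the top of its moat until it loses, and if it loses before time $\pi(v)$ then $v\in U$. This proves (b).

For (c), fix a time $t$ between events, and let $a$ be the number of active moats whose top is in $U$. The edges of $F$ between distinct moats form a forest $\Gamma$ on the moats. The tops of the moats in one component of $\Gamma$ lie in one tree of $F$, so at most one of them is outside $U$.

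Let $S$ be an inactive leaf of $\Gamma$, and consider the first merge after time $t$ that involves $S$. The moat $S$ is still inactive then, so its partner is active. If $S$ lost this merge, the recorded edge would be in $F$ exactly when another edge of $F$ leaves $S$. This is impossible, as $S$ has degree one. So the partner loses, and its top $u$ is in $U$. The vertex $u$ is also the top of an active moat at time $t$, and it determines $S$. Hence $\Gamma$ has at most $a$ inactive leaves.

In a nontrivial tree with $a'$ active nodes and $\ell$ inactive leaves, the degrees of the active nodes sum to at most $2(a'-1)+\ell$. Summing over the components of $\Gamma$ bounds the total degree of the active moats by $3a$. The edges of $F$ are tight, and each $v\in U$ contributes to $a$ for time at most $\pi(v)$. Integrating gives (c).
\end{proof}

The next claim uses the edge-splitting technique of~\cite{CHLP,HIS}.

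\begin{claim}\label{cl:time}
Suppose that all costs are even, and all lifetimes and prizes are integers. Then all events of either run occur at integer times, and the run and its forest can be computed in time $\tilde O(m)$.
\end{claim}
\begin{proof}
Inductively, at an event time $t$ the values $\rho_t(v)$ are integers of equal parity within each moat. A merge preserves this because costs are even. Every active moat contains a vertex with $\rho_t(v)=t$. So an edge between two active moats has even slack, and the next event time is an integer.

When an edge is inspected and has slack $s$, we inspect it next when $\rho$ has increased by $\lceil s/2\rceil$ at one of its ends. It cannot become tight earlier, and its slack has at least halved by then. A tight edge between inactive moats waits until an end is in an active moat. Thus each edge is inspected $O(\log(2+c(e)))$ times. Each moat keeps its pending inspections in a meldable heap with a common additive offset, and a global heap holds the next event of each active moat.

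The set $H$ is a union of paths in a forest and is found with lowest common ancestors. For the reverse scan, we walk up the merge tree from both ends of each selected edge, mark the moats that the edge leaves, and stop at moats already marked.
\end{proof}

\section{Lifetimes}\label{sec:life}

Until Section~\ref{sec:end}, all requirements are powers of two between $1$ and $R=2^L$. A pair with requirement $2^j$ has \emph{level} $j$. We buy $R$ copies of each edge of cost zero and contract these edges. We assume that some demand pair remains, and multiply all costs by $2nR(L+1)$. Then the costs are even, and
\begin{equation}\label{eq:scale}
\opt\ge2nR(L+1).
\end{equation}

We construct lifetimes $0=\tau_{L+1}\le\tau_L\le\dots\le\tau_0$, from the highest level down. To obtain $\tau_j$, set $\sigma:=\tau_{j+1}$ and start a timed run from singletons with lifetimes $\sigma$, with one change. A moat $S$ that separates a pair of level $j$ is active even if $\sigma(S)\le t$. In that case we choose one vertex $v\in S$ with the largest $\sigma(v)$, and \emph{raise} $\sigma(v)$ at unit rate until $S$ is merged. We call this \emph{run $j$}, and let $\tau_j$ be the final $\sigma$.

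A moat that separates a pair of level $j$ always has $\sigma(S)\ge t$. This survives a merge, because if the union separates a pair then so does one of the two moats. Thus $\sigma(v)=t$ whenever $v$ is being raised, and $v$ is raised exactly during $[\tau_{j+1}(v),\tau_j(v))$. It follows that run $j$ is the timed run from singletons with lifetimes $\tau_j$. The proof of Claim~\ref{cl:time} applies to it, since the pairs separated by each moat can be maintained by merging smaller lists into larger ones. So the $\tau_j$ are integral, and each is found in time $\tilde O(m)$.

\begin{lemma}\label{lem:life}
\begin{enumerate}
\item[(a)] Every pair of level $j$ is actively connected in run $j$.
\item[(b)] $\sum_{j=0}^L\sum_{v\in V}\tau_j(v)\le4\,\opt$.
\item[(c)] $d(u,v)\ge2\min\{\tau_0(u),\tau_0(v)\}$ for all $u\ne v$.
\item[(d)] If $\tau_j(v)>t$, then the moat of $v$ at time $t$ of run $j$ contains an end of a demand pair that has level at least $j$ and distance at least $2t$.
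\end{enumerate}
\end{lemma}
\begin{proof}
The ends of a pair of level $j$ are in active moats until they meet, which is (a).

The total amount raised in run $i$ is at most the sum of $y_S$ over the moats that separate a pair of level $i$. By \eqref{eq:weak} this is at most $2^{-i}\opt$. It is counted in $\tau_0,\dots,\tau_i$, and $\sum_{i\ge0}(i+1)2^{-i}=4$. This is (b).

For (c), let $0\le t<\min\{\tau_0(u),\tau_0(v)\}$, and take the largest $i$ with $\tau_i(u)>t$ and $\tau_i(v)>t$. One of the two vertices, say $v$, is being raised at time $t$ of run $i$. No other vertex of its moat is being raised or has $\tau_{i+1}>t$. So $u$ lies in another moat, and \eqref{eq:far} gives $d(u,v)\ge2t$.

For (d), the vertex $v$ is being raised at time $t$ of some run $i\ge j$. Its moat there separates a pair of level $i$. Both ends of this pair have been in active moats throughout, so their distance is at least $2t$ by \eqref{eq:far}. Now apply Lemma~\ref{lem:timed}(a) to $\tau_i\le\tau_j$.
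\end{proof}

\section{Compound interest}\label{sec:interest}

An \emph{account} is a pair $(v,j)$ with $\tau_j(v)>0$. It has a balance $w(v,j)$. Algorithm~\ref{alg:main} uses the balances to buy $2R$ forests, whose sum is $z$. It then repairs each level separately, after contracting the sets that $z$ already connects well enough for that level.

\begin{algorithm}
\caption{A constant-factor approximation for requirements in $\{1,2,4,\dots,R\}$.}
\label{alg:main}
\begin{algorithmic}[1]
\State compute $\tau_L,\dots,\tau_0$, and fix a total order such that $u\succ v$ implies $\tau_0(u)\ge\tau_0(v)$
\State $z\gets0$, and $w(v,j)\gets\tau_j(v)$ for every account
\For{$2R$ rounds}
  \State obtain $F$ and $U$ from the ranked run with prizes $\pi(v)=\sum_jw(v,j)$
  \State $z\gets z+\chi^F$
  \ForAll{accounts $(v,j)$}
    \If{$v\in U$ or $w(v,j)\ge\tau_j(v)$}
      \State $w(v,j)\gets w(v,j)/2$ \label{st:pay}
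    \EndIf
    \State $w(v,j)\gets\big\lceil\big(1+\frac{2^j}{2R}\big)\,w(v,j)\big\rceil$ \label{st:int}
  \EndFor
\EndFor
\For{$j=0,\dots,L$}
  \State let $\cZ_j$ be the partition of $V$ into the $2^{j-1}$-classes of $z$
  \State from the timed run $(\tau_j,\cZ_j)$ obtain $H_j$, connecting the pairs of level $j$ in $G/\cZ_j$
\EndFor
\State \Return $2z+\sum_j2^j\chi^{H_j}$
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{cl:feasible}
Algorithm~\ref{alg:main} returns a feasible solution. It takes time $\tilde O(Rm)$ and computes one Gomory-Hu tree, for integer capacities of at most $2R$.
\end{claim}
\begin{proof}
The forests $H_j$ exist by Lemma~\ref{lem:life}(a) and Lemma~\ref{lem:timed}. Let $S$ separate a pair of level $j$. If $S$ splits a part of $\cZ_j$, then $2z(\delta(S))\ge2^j$. Otherwise $H_j$ has an edge in $\delta(S)$. The algorithm makes $O(R)$ runs, and one Gomory-Hu tree of $z$ gives all the partitions $\cZ_j$.
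\end{proof}

In a given round, an account $(v,j)$ is \emph{served} if $v\in U$. It is \emph{excused} if $v\notin U$ and $w(v,j)\ge\tau_j(v)$, and it is \emph{idle} otherwise. The amount removed in step~\ref{st:pay} is a \emph{payment}. Let $P_1$ and $P_2$ be the total payments of served and of excused accounts, and let $P:=P_1+P_2$. By Lemma~\ref{lem:ranked}(c),
\begin{equation}\label{eq:z}
c(z)\le6P_1 .
\end{equation}

\begin{lemma}\label{lem:often}
Every account $(v,j)$ is served or excused in at least $2^j$ rounds.
\end{lemma}
\begin{proof}
Write $\tau=\tau_j(v)\ge1$. Between rounds the balance is an integer below $2\tau$. Indeed, if this holds at the start of a round, then just before step~\ref{st:int} the balance is at most $\tau-\frac12$. After that step it is below $\frac32(\tau-\frac12)+1<2\tau$.

Suppose the account pays $N$ times. Since $1+\xi\ge2^\xi$ for $\xi\in[0,1]$, its final balance is at least $\tau\,2^{2^j-N}$. Hence $2^j-N<1$.
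\end{proof}

The next lemma bounds the interest. We prove it in Section~\ref{sec:width}.

\begin{lemma}\label{lem:rate}
In every round, the balances at the start of the round satisfy
\[
\sum_{(v,j)\text{ idle}}2^jw(v,j)\le17\,\opt .
\]
\end{lemma}

\begin{lemma}\label{lem:pay}
$P\le44\,\opt$.
\end{lemma}
\begin{proof}
All payments come from the initial balances or from step~\ref{st:int}. The initial balances total at most $4\,\opt$ by Lemma~\ref{lem:life}(b). Rounding up adds at most $\opt$ by \eqref{eq:scale}. Idle accounts earn at most $17\,\opt/(2R)$ per round by Lemma~\ref{lem:rate}. An account that has just paid holds a balance equal to its payment, so it earns at most half of that payment in this round. Thus $P\le22\,\opt+P/2$.
\end{proof}

It remains to pay for the repair. The idea is that accounts in different classes of $z$ can share only a few trees, so each class can be charged to trees or payments of its own.

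\begin{lemma}\label{lem:repair}
$\sum_{j=0}^L2^j\sum_{Q\in\cZ_j}\tau_j(Q)\le12P$.
\end{lemma}
\begin{proof}
Let $\cT$ be the multiset of the nontrivial trees of the forests $F$ of all rounds, so that $z=\sum_{T\in\cT}\chi^T$. For $\theta\ge0$, let $N(\theta)$ count the trees in $\cT$ of cost more than $2\theta$. Let $M(\theta)$ count the occasions on which an account $(v,j)$ with $\tau_j(v)>\theta$ is excused. An excused account pays at least $\tau_j(v)/2$, so
\[
\int_0^\infty N(\theta)\,d\theta=c(z)/2\le3P_1,\qquad\int_0^\infty M(\theta)\,d\theta\le2P_2 .
\]
Fix $\theta$, and call $(j,Q)$ \emph{long} if $Q\in\cZ_j$ and $\tau_j(Q)>\theta$. The lemma follows by integrating
\begin{equation}\label{eq:long}
\sum_{(j,Q)\text{ long}}2^j\le4\big(N(\theta)+M(\theta)\big),
\end{equation}
which we now prove. We may assume that some $(j,Q)$ is long.

The partitions $\cZ_j$ become finer as $j$ grows. Call a long $(j,Q)$ \emph{innermost} if there is no long $(i,Q')$ with $i>j$ and $Q'\subseteq Q$. The innermost sets are pairwise disjoint. From each innermost $(j,Q)$ choose a vertex $v\in Q$ with $\tau_j(v)>\theta$, and put $k_v:=2^j$. Let $A$ be the set of chosen vertices and $K:=\sum_{v\in A}k_v$. Every long $(j,Q)$ contains some $v\in A$ with $k_v\ge2^j$, and $v$ lies in one class of each level. So the left side of \eqref{eq:long} is at most $2K$.

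Let $u,v\in A$ be distinct with $k_u\ge k_v$. Then $u$ is outside the $(k_v/2)$-class of $v$. Hence $\lambda_z(u,v)<\frac12\min\{k_u,k_v\}$. Take a Gomory-Hu tree of $z$ on $A$, root it, and charge each edge to its lower end. The values of its cuts then sum to at most $K/2$. A tree $T\in\cT$ with $s$ vertices in $A$ crosses at least $s-1$ of these cuts, because these $s$ vertices span at least $s-1$ edges of the Gomory-Hu tree. Therefore
\[
\sum_{T\in\cT}\max\{|V(T)\cap A|-1,\,0\}\le K/2 .
\]

By Lemma~\ref{lem:often}, the account $(v,\log_2k_v)$ of each $v\in A$ is served or excused at least $k_v$ times. When it is served, the tree of $v$ contains a vertex $u\succ v$. By Lemma~\ref{lem:life}(c), this tree costs at least $2\tau_0(v)>2\theta$. Hence
\[
K\le M(\theta)+\sum_{T:\,c(T)>2\theta}|V(T)\cap A|\le M(\theta)+N(\theta)+K/2 .
\]
This proves \eqref{eq:long}.
\end{proof}

\begin{theorem}\label{thm:block}
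Algorithm~\ref{alg:main} returns a feasible solution of cost at most $1584\,\opt$.
\end{theorem}
\begin{proof}
By \eqref{eq:z}, Lemma~\ref{lem:timed}(b) and Lemma~\ref{lem:repair}, the cost is at most $12P+24P$. Apply Lemma~\ref{lem:pay} and Claim~\ref{cl:feasible}.
\end{proof}

\section{Bounding the interest}\label{sec:width}

An idle account $(v,j)$ is spent on moats whose top is $v$. If a cheap fractional solution has connectivity $2^j$ between $v$ and a higher vertex, then \eqref{eq:weak} accounts for this balance. We will augment an optimal fractional solution so that this holds for all accounts except some of small total weight. The following inequality controls both the augmentation and the exceptions. Its point is that the bound does not grow with the number of levels.

For $x\in\R_+^E$ and $j\ge0$, let $\cX_j$ be the partition into the $(2^j/8)$-classes of $x$. The \emph{width} of $Q\in\cX_j$ is
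\[
\omega_j(Q):=\max\{d(s,s'):s,s'\in Q,\ \lambda_x(s,s')\ge2^j\}.
\]

\begin{lemma}\label{lem:width}
$\sum_{j\ge0}2^j\sum_{Q\in\cX_j}\omega_j(Q)\le6\,c(x)$.
\end{lemma}
\begin{proof}
Fix a residue of $j$ modulo $3$. For each such $j$ and each $Q\in\cX_j$ of positive width, create an \emph{item} $(s,s',k)$. Its \emph{ends} $s,s'$ attain the width, and its \emph{value} is $k=2^j$. Distinct values differ by a factor of at least $8$.

View $x$ as a weighting of the complete graph on $V$. Its cost there is $d(x):=\sum_{uv}d(u,v)x(uv)\le c(x)$. Root a Gomory-Hu tree of $x$ on $V$. Let $\cL$ be the laminar family that has, for each vertex, the set consisting of that vertex and its descendants. Then $V\in\cL$, and:
\begin{enumerate}
\item[(i)] every item $(s,s',k)$ has $\lambda_x(s,s')\ge k$;
\item[(ii)] for any two items of the same value $k$, some $W\in\cL$ with $x(\delta(W))<k/8$ contains both ends of one and no end of the other.
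\end{enumerate}
We show that (i) and (ii) imply $\sum k\,d(s,s')\le2d(x)$, where the sum is over all items. Adding the three residues then gives the lemma. We use induction on the number of items. It suffices to remove one item $(s,s',k)$ and lower $d(x)$ by at least $k\,d(s,s')/2$, while keeping (i) and (ii) for the others.

\emph{Choosing the item.} Say that $W\in\cL$ \emph{holds} an item of value $k$ if $W$ contains both ends and $x(\delta(W))<k/8$. The set $V$ holds every item. Let $W$ be an inclusion-minimal member of $\cL$ that holds an item. At most one item of each value has an end in $W$. Otherwise the set given by (ii) would hold an item, meet $W$ and miss a vertex of $W$, and so it would be a proper subset of $W$.

Let $(s,s',k)$ be the item of largest value with an end $s\in W$. Then $x(\delta(W))<k/8$. Let $p(v)$ be the total value of the other items with an end at $v$, and write $p(B):=\sum_{v\in B}p(v)$. We have $p(W)\le2k(\frac18+\frac1{64}+\cdots)=2k/7$. Among the sets $B$ with $s\in B\subseteq W$, choose one that minimizes $x(\delta(B))+p(B)$. The minimum $\mu$ satisfies $\mu\le k/8+2k/7<k/2$.

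\emph{Changing $x$.} Obtain $x'$ as follows. Delete all weight on pairs inside $B$. For $u\in B\setminus\{s\}$ and $v\notin B$, move the weight of $uv$ to $sv$. Finally, give $su$ the weight $p(u)$ for each $u\in B\setminus\{s\}$. A cut that does not split $B$ keeps its value. Each set in (ii) holds an item, so it contains $W$ or is disjoint from $W$. Thus (ii) is preserved.

For (i), let $S\ni s$ separate the ends of another item, of value $k'$. If one of these ends $u$ is in $B\setminus S$, then $x'(\delta(S))\ge x'(su)=p(u)\ge k'$. Otherwise $S\cup B$ also separates the ends. In $x'$ the vertices of $B\setminus\{s\}$ are adjacent only to $s$, so
\[
x'(\delta(S))\ge x'(\delta(S\cup B))=x(\delta(S\cup B))\ge k'.
\]

\emph{The saving.} Write $x(C,D)$ for the weight between disjoint sets $C$ and $D$. For $u\in B$ put $q(u):=x(\{u\},V\setminus B)+p(u)$, so that $q(B)=\mu$. For $\theta\ge0$ put $B_\theta:=\{u\in B:d(s,u)\le\theta\}$. By the triangle inequality, the deleted weight costs at least $\int_0^\infty x(B_\theta,B\setminus B_\theta)\,d\theta$. The other changes add at most $\sum_{u\in B}q(u)d(s,u)=\int_0^\infty q(B\setminus B_\theta)\,d\theta$. Hence
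\begin{align*}
d(x)-d(x')&\ge\int_0^\infty\big(x(B_\theta,B\setminus B_\theta)-q(B\setminus B_\theta)\big)\,d\theta\\
&=\int_0^\infty\big(x(\delta(B_\theta))+p(B_\theta)-\mu\big)\,d\theta .
\end{align*}
The integrand is non-negative by the choice of $B$. For $\theta<d(s,s')$ the set $B_\theta$ separates $s$ from $s'$, so the integrand is at least $k-\mu>k/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Let $x$ be an optimal fractional solution, and put $Y_j:=Y(\tau_j,\cX_j)$. Consider a moat that is active at time $t$ of the run $(\tau_j,\cX_j)$. By Lemma~\ref{lem:life}(d) and Lemma~\ref{lem:timed}(a), it contains an end of a demand pair of level at least $j$ and distance at least $2t$. This pair has $\lambda_x\ge2^j$, so the moat contains a class $Q\in\cX_j$ with $\omega_j(Q)\ge2t$. Integrating over $t$ gives $Y_j\le\frac12\sum_{Q\in\cX_j}\omega_j(Q)$. By Lemma~\ref{lem:width},
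\begin{equation}\label{eq:Y}
\sum_{j=0}^L2^jY_j\le3\,\opt .
\end{equation}

Let $H^*_j$ be the forest that Lemma~\ref{lem:timed}(b) gives for all actively connected pairs of this run. Its components in $G/\cX_j$ partition $V$ into \emph{$j$-groups}. Put
\[
x^*:=8x+\sum_{j=0}^L2^j\chi^{H^*_j}.
\]
By \eqref{eq:Y}, $c(x^*)\le14\,\opt$. A set $S$ that splits a $j$-group either splits a class of $\cX_j$ or is crossed by $H_j^*$. In both cases $x^*(\delta(S))\ge2^j$.

Call an account $(v,j)$ \emph{exceptional} if $v$ is the top of its $j$-group. Let $(u,j)$ and $(v,j)$ be distinct exceptional accounts with $\tau_j(u),\tau_j(v)>t$. Then $u$ and $v$ lie in distinct active moats at time $t$ of the run $(\tau_j,\cX_j)$, since otherwise they would be actively connected. So the lifetimes of the exceptional accounts of level $j$ sum to at most $Y_j$. An idle account has $w(v,j)<\tau_j(v)$. By \eqref{eq:Y}, the exceptional idle accounts contribute at most $3\,\opt$ to the sum in the lemma.

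Now let $y$ be the packing of the ranked run in the given round, and let $v\notin U$. If $(v,j)$ is not exceptional, then every set $S$ with $\tp(S)=v$ splits the $j$-group of $v$. Apply this to the largest such $j$, if there is one. Lemma~\ref{lem:ranked}(b) gives
\[
\sum_{j:\,(v,j)\text{ not exceptional}}2^jw(v,j)\le\sum_{S:\tp(S)=v}y_S\,x^*(\delta(S)).
\]
By \eqref{eq:weak}, the right sides sum over all $v\notin U$ to at most $c(x^*)\le14\,\opt$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The running time of Algorithm~\ref{alg:main} is proportional to the ratio between the largest and the smallest requirement. To prove the main theorem, we apply it to blocks of consecutive levels. The total loss is small because levels that are far apart can share little cost.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Round all requirements up to powers of two. The new fractional optimum $\opt'$ is at most $2\,\opt$. \emph{Block $i$} consists of the pairs of levels $ib,\dots,ib+b-1$, and $\opt_i\le\opt'$ denotes its fractional optimum. In phase $i$ we divide the requirements of block $i$ by $2^{ib}$, run Algorithm~\ref{alg:main}, and multiply the result by $2^{ib}$. We return the sum of these solutions. It is feasible, and by Theorem~\ref{thm:block} it costs at most $1584\sum_i\opt_i$. Claim~\ref{cl:feasible} gives the time per phase. There are $O(1+\log(r_{\max})/b)$ blocks, which proves the bound in terms of $r_{\max}$.

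For the bound in terms of $n$, let $g:=1+\lceil\log_2(n)/b\rceil$. It suffices to show that $\sum_i\opt_i\le2\,\opt'$ when $i$ ranges over one residue class modulo $g$. All block indices below are in this class.

Process the blocks from the highest down. Let $\eta_i:=\sum_{h>i}\sum_Sy^h_S$. Let $y^i$ be an optimal dual solution for block $i$ under the costs $\max\{c(e)-\eta_i,0\}$, supported on sets that separate a pair of the block. Let $D_i$ be its value. Inductively, the higher blocks load an edge $e$ by at most $\min\{c(e),\eta_i\}$. So $\sum_iy^i$ is a packing, and \eqref{eq:weak} gives $\sum_iD_i\le\opt'$. Also $\eta_i\le\sum_{h>i}2^{-hb}D_h$.

The requirements in block $i$ are at most $k_i:=2^{ib+b-1}$. Take a coordinatewise minimal optimal fractional solution $x$ for this block under the reduced costs. Every edge in its support lies in a cut of value at most $k_i$. Repeatedly choose a remaining edge and delete such a cut from the support. Each step increases the number of components, so $x(E)\le nk_i$. Hence $\opt_i\le D_i+nk_i\eta_i$. Since $\sum_{i<h}k_i\le2^{(h-g+1)b}\le2^{hb}/n$,
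\[
\sum_i\opt_i\le\sum_iD_i+\sum_hD_h\,2^{-hb}\,n\sum_{i<h}k_i\le2\sum_iD_i\le2\,\opt'.
\]

For the last statement take $b=\lceil\varepsilon\log_2n\rceil$. A Gomory-Hu tree for polynomially bounded integer capacities can be computed deterministically in time $m^{1+o(1)}$~\cite{AKL}.
\end{proof}

\begin{rem}\label{rem:random}
A $2$-approximate Gomory-Hu tree can be found with high probability in time $\tilde O(m)$~\cite{LNPS}. Deleting its edges of value below $2^{j-1}$ gives a partition that is coarser than or equal to $\cZ_j$, with $\lambda_z\ge2^{j-2}$ inside each part. Algorithm~\ref{alg:main} may use these partitions if it buys $4z$ in place of $2z$, and the sum in Lemma~\ref{lem:repair} can only decrease. A phase then takes total time $\tilde O(2^bm)$.
\end{rem}

\begin{proof}[Proof of Corollary~\ref{crl:main}]
By~\cite[Theorem~1]{FKPS}, we can find in strongly polynomial time a feasible solution $x$ of the relaxation of \eqref{eq:ip} with $c(x)\le2\,\opt$. Compute a Gomory-Hu tree of $x$ on $V$. Give each tree edge $uv$ the requirement $r(u,v):=f(S_{uv})$. Since $\lambda_x(u,v)=x(\delta(S_{uv}))\ge r(u,v)$, the vector $x$ is a fractional solution for these pairs. Theorem~\ref{thm:main} with $b=\lceil\log_2n\rceil$ gives an integral solution for them of cost $O(\opt)$.

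For a proper function $f$, the value $f(S)$ is at most the largest $f(S_{uv})$ over the tree edges $uv$ separated by $S$ (see~\cite{GGW} or the proof of~\cite[Lemma~2]{FKPS}). So the solution is feasible for \eqref{eq:ip}.
\end{proof}

Several questions remain open. The most important is whether there is a primal-dual constant-factor approximation when each edge may be bought only once. Our analysis multiplies solutions by constants and reuses edges across rounds, and that model allows neither. One would also like an absolute constant ratio in time $m^{1+o(1)}$ for all requirements, and a version of Corollary~\ref{crl:main} with no linear program. Finally, the ratio $2$ sought in~\cite{WS,FKPS} is far below what our analysis gives.

\end{document}
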